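# Credible Balls for a Bayesian Nonparametric Mixing Measure – Coverage on the Line and Collapse under One Noise Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport losses yield point estimates of the mixing measure in a Bayesian nonparametric mixture (Nguyen and Mueller, 2024). We ask whether the posterior uncertainty around such an estimate can be believed. The model is a Dirichlet process location mixture of Gaussians, and the true mixing distribution has a density on an interval. On the line, Wasserstein credible balls have radius of exact order $\log\log n/\log n$, and a constant inflation achieves any desired frequentist coverage. Appending one coordinate of pure noise to the data reverses this conclusion. The estimation error keeps its order, the credible radius becomes of smaller order, and coverage tends to zero under every constant inflation. The posterior becomes certain of a spurious discrete measure with about $\log n/(2\log\log n)$ atoms. For half of all sample sizes, on the logarithmic scale, we identify this measure as a Gaussian quadrature rule of the truth. We also show that, on the line, the exact Bayes rule under squared Wasserstein loss estimates the mixture density no faster than logarithmically, while the best Monte Carlo draw does so at a nearly parametric rate.

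## 1 Introduction

We study the frequentist coverage of credible balls for the mixing measure in a Dirichlet process (DP) mixture. Nguyen and Mueller (2024) summarize the posterior on the mixing measure $G$ by minimizing an expected sliced Wasserstein (SW) loss over posterior draws. For random partitions, a decision-theoretic estimate comes with a credible ball (Wade and Ghahramani, 2018), and the same construction applies to $G$. An investigator who finds a small ball around a discrete estimate may conclude that the reported components are real. We show when the size of the ball reflects the actual error, and give a simple setting in which it does not.

Most asymptotic theory for the mixing measure concerns upper bounds on the error. Nguyen (2013) obtains logarithmic contraction rates for DP mixtures. Wu and Yang (2020) identify $\log\log n/\log n$ as the minimax rate on a bounded interval, and attain it by Gaussian quadrature of estimated moments. Ascolani (2026) proves nearly parametric contraction when the truth is finite, and Nguyen et al. (2026) give local rates when it is countable. Coverage requires a lower bound on the spread of the posterior, which these results do not address. Credible sets are known to fail for oversmoothing priors, and for adaptive priors at irregular truths (Knapik et al., 2011; Szabó et al., 2015). Miller and Harrison (2013) show that DP mixtures overestimate a finite number of components. We know of no earlier coverage result for Wasserstein credible balls of a DP mixing measure.

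We compare two experiments. In the first, the data are univariate and the truth has a density on an interval. The second adds independent standard normal coordinates, as when a vector of random effects has only one heterogeneous entry. The added coordinates say nothing about the original mixing distribution. Nevertheless, they make its posterior collapse. Each sizeable atom must now lie within about $n^{-1/4}$ of a line, which costs a power of $n$ in prior mass. The posterior therefore uses so few atoms that the estimable moments determine them. Similar volume comparisons empty redundant components when the truth is finite (Rousseau and Mengersen, 2011; Ascolani, 2026). Here the number of atoms diverges, and the comparison must be accurate to a single atom.

Section 2 describes the setup and states the main results. Section 3 presents four propositions on which they rest, and Section 4 discusses limitations. All proofs are in the appendices.

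## 2 Credible balls for random mixing measures

### 2.1 Problem Setup

Let $\phi$ be the standard normal density on $\mathbb R^d$. The model is
$$Y_1,\dots,Y_n\mid G\overset{\text{i.i.d.}}{\sim}f_G=\phi*G,\qquad G\sim\Pi=\mathrm{DP}(\alpha H),$$
with posterior $\Pi_n$ and any fixed $\alpha>0$. Write $\theta=(x,s)\in\mathbb R\times\mathbb R^{d-1}$. We assume throughout:

* The data come from $f_0=f_{G_0}$, where $G_0=\gamma\otimes\delta_0$ and $\gamma$ has a density on $[-r,r]$ that is bounded above and away from zero. For $d=1$ this means $G_0=\gamma$.
* $H$ has a density $h$ on $[-A,A]^d$, with $A>r$ and $\log h$ Lipschitz.

Let $\mathcal D$ be the Wasserstein distance $W_p$ or its sliced version $SW_p$, with $1\le p<\infty$. For identity covariances, the Mix-SW and SMix-W distances of Nguyen and Mueller (2024) are constant multiples of $SW_p$, so they are included.

Fix $a\ge1$. A *summary* $\widehat G$ is either of the following:

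* the Bayes rule, which minimizes $\int\mathcal D(G,\widehat G)^a\,d\Pi_n(G)$;
* the best of $M$ posterior draws, that is, the $G_i$ that minimizes $\sum_{j\le M}\mathcal D(G_i,G_j)^a$. The draws may be dependent, and $M\ge1$ may vary with $n$.

The credible radius $\epsilon^\star$ is the least $\epsilon$ with $\Pi_n\{\mathcal D(G,\widehat G)\le\epsilon\}\ge\kappa$, for a fixed level $\kappa\in(0,1)$. Put
$$L=\log n,\qquad m=\frac{\log n}{\log\log n}.$$
Positive constants $c,C$ do not depend on $n$ and may change between lines.

### 2.2 Coverage on the line

**Theorem 1.** *Let $d=1$. For every summary, $m\mathcal D(\widehat G,G_0)$, $m\epsilon^\star$ and $(m\epsilon^\star)^{-1}$ are bounded in probability. In particular,*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\mathbb P\{\mathcal D(\widehat G,G_0)\le C\epsilon^\star\}=1 .$$

Theorem 1 is proved in Appendix A.7. Nguyen and Mueller (2024) list the restriction to Monte Carlo draws as a limitation of their estimate. For the implied density, that restriction turns out to be essential.

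**Corollary 1.** *Let $d=1$ and use the loss $W_2^2$. Let $d_H$ be the Hellinger distance between $f_{\widehat G}$ and $f_0$. The best of $M\le n^C$ draws has $d_H=O_P(L^{3/2}n^{-1/2})$. The Bayes rule has $1/d_H=O_P(m^2)$.*

The proof is in Appendix A.8. The cause is an underdispersion of the kind that Louis (1984) described for ensembles of posterior means.

### 2.3 Collapse under a noise coordinate

**Theorem 2.** *Let $d\ge2$. For every summary, $m\epsilon^\star\to0$ in probability, while $m\mathcal D(\widehat G,G_0)\ge c$ with probability tending to one. In particular,*
$$\lim_{n\to\infty}\mathbb P\{\mathcal D(\widehat G,G_0)\le C\epsilon^\star\}=0\qquad\text{for every }C<\infty .$$
*The same holds for summaries and credible balls of the first marginal of $G$.*

When $H$ is a product, the first marginal has the same prior and the same true value in Theorems 1 and 2. Next, we describe where the posterior concentrates. Call an atom *heavy* if its weight exceeds $n^{-1/10}$.

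**Theorem 3.** *Let $d\ge2$. There are nonrandom integers $K\sim m/2$ with the following properties.*

1. *The posterior probability that $G$ has $K-1$ or $K$ heavy atoms, and remaining mass at most $n^{-1/20}$, tends to one in probability.*
2. *Let $Q_K$ be the $K$-point Gaussian quadrature rule of $\gamma$. Along a set of sample sizes of logarithmic density $1/2$, every summary satisfies $m\mathcal D(\widehat G,Q_K\otimes\delta_0)\to0$ in probability.*

Theorems 2 and 3 are proved in Appendix A.6. For uniform $\gamma$, the atoms of $Q_K$ are the zeros of a Legendre polynomial. At the sample sizes in part 2, an independent replication reports the same spurious components.

## 3 Structure of the posterior

### 3.1 Resolution of the Gaussian kernel

For a signed measure $\nu$, let $\|\nu\|_*^2=\int f_\nu^2/f_0$. For measures on the line we use $f_\gamma$ in place of $f_0$. Let $\mathcal H$ be the space of functions $u=\phi*\psi$ on the line, with norm $\|u\|=\|\psi\|_{L^2(f_\gamma)}$. Its dual norm is $\|\cdot\|_*$, and its reproducing kernel is
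$$\mathcal K(x,x')=\int\phi(y-x)\phi(y-x')/f_\gamma(y)\,dy .$$

Write $\|\cdot\|_p$ for the norm of $L^p[-r,r]$. Let $T_j,U_j$ be the Chebyshev polynomials rescaled to $[-r,r]$, and $P_j$ the orthonormal Legendre polynomials there. Let $\Delta$ be the Vandermonde determinant, and $\Gamma_N$ the Gram determinant of $1,x,\dots,x^{N-1}$ in $\mathcal H$.

**Proposition 1.** *There are numbers $\lambda_J>0$ with $\lambda_{J+1}/\lambda_J\sim r/(2\sqrt J)$, and real entire functions $E_J$ tending to $1$ locally uniformly, such that the following hold for large $J$.*

*(a) If $u=x^iT_J\chi\in\mathcal H$, with $\chi$ entire and $0\le i\le20$, then $|\chi|\le C\lambda_{J+i}\|u\|$ on any fixed disc.*

*(b) If $q$ is a polynomial of degree at most $J-i$, with $i\ge0$, then $\|E_Jq\|\le C(C/\sqrt J)^i\|q\|_1/\lambda_J$.*

*(c) For all $N$, $\Gamma_{N+1}\ge N!\,\Gamma_N$. For $x\in[-r,r]^N$, $\Gamma_N\det[\mathcal K(x_j,x_l)]\le e^{CN}\Delta(x)^2$.*

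The proof is in Appendix A.1. Thus $S_j=n\lambda_j^2$ acts as the signal-to-noise ratio of the $j$th moment. Put $\varpi=(\log L)^{3/4}$, and let $K$ be the least integer with $S_{2K}\le m\varpi$. Since $\lambda_J^2=(r/2)^{2J}e^{o(J)}/J!$,
$$2K\sim m,\qquad(2K)!=ne^{O(m)},\qquad c\varpi\le S_{2K-1}\le Cm^2\varpi,\qquad\lambda_{K-1}^4\ge3^K/n. \tag{1}$$
Note also that $K!=n^{1/2+o(1)}$ and $e^{O(m\varpi)}=n^{o(1)}$.

### 3.2 The likelihood

Let $v(G)=\sqrt n(f_G/f_0-1)\in L^2(f_0)$ and $t(G)=\|v(G)\|^2=n\|G-G_0\|_*^2$. Let $\ell(G)=\sum_i\log(f_G/f_0)(Y_i)$.

**Proposition 2.** *There is a subspace $\mathcal V\subset L^2(f_0)$ of dimension $O(m^d)$ that lies within $n^{-2}$ of $v(G)$ for every $G$ on $[-A,A]^d$. There is also a vector $Z=n^{-1/2}\sum_iZ_i$, with $Z_i$ i.i.d., centered and isotropic in $\mathcal V$ and $\mathbb E\|Z_1\|^3\le n^{o(1)}$, with the following property. With probability tending to one, uniformly on $\{t(G)\le L^{10}\}$,*
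$$\ell(G)=\langle Z,v(G)\rangle-t(G)/2+o(1),\qquad|\langle Z,v(G)\rangle|\le\sqrt{m\varpi\,t(G)},$$
*and $\ell(G)\le-L^3/4$ whenever $t(G)\ge L^3$.*

The proof is in Appendix A.2.

### 3.3 The price of one more atom

Let $N(G)$ be the number of heavy atoms. Let $\mathcal R$ be the event that the other atoms have total mass at most $n^{-1/20}$. Put $\pi_n=\Pi\{t(G)\le C_0m\varpi\}$, for a large constant $C_0$.

**Proposition 3.** *For every $d$, $\pi_n\ge e^{-L^2}$ and $\Pi(\mathcal R^c)\le e^{-n^c}$. For $d\ge2$ and $m\le t\le L^3$,*
$$\Pi\{t(G)\le t,\ \mathcal R\}\le n^{d}(t/m)^{Cm}\pi_n,$$
$$\Pi\{t(G)\le t,\ \mathcal R,\ N(G)>K\}\le n^{-1/20+o(1)}(t/m)^{Cm}\pi_n .$$

The proof is in Appendix A.3.

### 3.4 Moments determine the atoms

For measures on the line, define
$$\delta(\mu,\mu')=\sum_{j,l<K}\sum_{i=0}^1\Big|\int x^iP_jP_l\,d(\mu-\mu')\Big| .$$

**Proposition 4.** *Let $\mu,\mu'$ be positive measures on $[-A,A]$ with at most $K$ atoms and $\delta=\delta(\mu,\mu')\le1$. Suppose that both satisfy*
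$$\int P^2d\mu\ge c\|P\|_2^2,\qquad\Big|\int Pq\,d\mu\Big|\le C\|P\|_2\|q\|_2 \tag{2}$$
*for $\deg P\le K-2$ and $\deg q\le K-1$. Then $|\int g\,d(\mu-\mu')|\le C\delta^{1/9}/m$ for every 1-Lipschitz $g$ with $|g|\le1/m$.*

The proof is in Appendix A.4.

## 4 Conclusion

On the line, the DP posterior spreads over many discretizations of a continuous mixing distribution, and its spread matches its error. One homogeneous coordinate makes the posterior select a single discretization. A small posterior expected loss is then no evidence that the reported components exist.

The results have limitations. They assume a known covariance and a compactly supported base measure, so they do not cover the normal-inverse-Wishart model. Theorem 1 is pointwise, and its inflation constant may depend on the truth. Theorem 2 concerns truths on a segment, and our bound on $m\epsilon^\star$ decays only as a power of $\log\log n$ at the least favorable sample sizes. Coverage for full-dimensional truths in $d\ge2$ remains open.

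## A Appendices

For polynomials of degree at most $j$, we use the inequalities $\|q\|_\infty\le C(j+1)\|q\|_2$ and $\sup_{[-A,A]}|q|\le C^{j+1}\|q\|_1$. Also, the coefficients of $q$ in the basis $(U_i)$ are at most $C\|q\|_1$, because $|U_i|\sqrt{r^2-x^2}\le r$ on $[-r,r]$.

### A.1 Proof of Proposition 1

**A basis.** Write $f_\gamma=\phi e^\Lambda$. Then $|\Lambda'|\le r$ and $\Lambda'(\pm\infty)=\pm r$. Let $\rho_j$ be the orthonormal polynomials of $W=\phi e^{-\Lambda}$. An orthonormal basis of $\mathcal H$ is
$$\psi_j(z)=\int\rho_j(y)e^{zy-z^2/2}W(y)\,dy=c_jz^jE_j(z),\qquad E_j(0)=1 .$$
This defines $c_j$ and $E_j$. Set $\lambda_j=c_j(r/2)^j$.

With $\beta_j=\int y\rho_j\rho_{j-1}W$, we have $c_j/c_{j-1}=\beta_j/j$. Integration by parts gives $j/\beta_j=\int\rho_j'\rho_{j-1}W=\beta_j+O(1)$. Hence $c_j/c_{j-1}\sim j^{-1/2}$.

**The multipliers.** The Harish-Chandra–Itzykson–Zuber (HCIZ) formula states that, for Haar measure on the unitary group,
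$$\det[e^{x_jy_l}]=\frac{\Delta(x)\Delta(y)}{\prod_{j<N}j!}\int e^{\operatorname{tr}(\operatorname{diag}(x)O\operatorname{diag}(y)O^*)}dO .$$
Let $X$ be an $N\times N$ Hermitian matrix with density proportional to $\exp\{-\operatorname{tr}X^2/2-\operatorname{tr}\Lambda(X)\}$. The HCIZ formula and Andréief's identity give
$$\det[\psi_j(x_l)]_{j<N}=\Delta(x)\prod_{j<N}c_j\cdot\mathbb E\,e^{\sum_lx_lX_{ll}-|x|^2/2}.$$
Take $N=J+1$ and let $x\to(z,0,\dots,0)$. Then, using integration by parts for the second identity,
$$E_J(z)=\mathbb E\,e^{zX_{11}-z^2/2},\qquad E_J'(z)=-\mathbb E\big[\Lambda'(X)_{11}e^{zX_{11}-z^2/2}\big].$$
In particular $E_J(x)\le e^{r|x|}$ for real $x$. So $E_J\to1$ follows once $\Lambda'(X)_{11}\to0$ in probability.

The function $\operatorname{tr}\Lambda$ is $r\sqrt N$-Lipschitz in the Frobenius norm. By Gaussian concentration, the density of $X$ relative to the Gaussian unitary ensemble (GUE) has second moment at most $e^{CN}$. Under the GUE, a fixed deviation from the semicircle law has probability at most $e^{-cN^2}$ (Ben Arous and Guionnet, 1997). Thus $X/\sqrt N$ obeys the semicircle law, and $N^{-1}\operatorname{tr}\Lambda'(X)\to0$. Unitary invariance then gives $\Lambda'(X)_{11}\to0$.

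**Parts (a) and (b).** For $u=\phi*\psi$, the Hermite expansion gives Bargmann's isometry
$$\int\psi(y)^2\phi(y-x)\,dy=\frac1\pi\int_{\mathbb C}|u(z)|^2e^{-|z-x|^2}.$$
Integrate against $\gamma$. It follows that $\mathcal H$ consists of the real entire functions with
$$\|u\|^2=\int_{\mathbb C}|u|^2\omega<\infty,\qquad\omega(z)=\frac1\pi\int e^{-|z-x|^2}d\gamma(x)=e^{-|z|^2+O(1+|z|)}. \tag{3}$$

Let $R=\sqrt J/4$. For entire $\chi$ and $0\le i\le20$,
$$\int\max(|z|,R)^{2(J+i)}|\chi|^2\omega\le2\int_{|z|>R}|z|^{2(J+i)}|\chi|^2\omega. \tag{4}$$
Indeed, circular means of $|\chi|^2$ increase with the radius. So the disc $|z|\le R$ contributes at most $16^{-J}e^{J+O(\sqrt J)}$ times as much as the annulus $\sqrt J\le|z|\le\sqrt J+1$.

The zeros of $T_J$ and $U_j$ are symmetric and lie in $[-r,r]$. Pairing them shows that $|T_J(z)|\asymp|2z/r|^J$ for $|z|\ge R$, and that $|U_j(z)|\le C(2\max(|z|,R)/r)^j$ for $j\le J$.

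For (a), inequality (4) now gives $\|z^{J+i}\chi\|\le C(r/2)^J\|u\|$. Expand $z^{J+i}\chi$ in the $\psi_j$, $j\ge J+i$. The $E_j$ are locally bounded and $c_{j+1}/c_j\to0$, so $|\chi|\le Cc_{J+i}\|z^{J+i}\chi\|$ on a fixed disc.

For (b), inequality (4) with $\chi=E_J$ gives $\|E_JU_j\|\le C(r/2R)^{J-j}/\lambda_J$. Expand $q$ in the $U_j$ and sum.

**Part (c).** The number $\Gamma_N$ is the Hankel determinant of $f_\gamma$. So $\Gamma_{N+1}/\Gamma_N$ is the least squared $L^2(f_\gamma)$ norm of a monic polynomial of degree $N$. This is at least $N!$, the minimum under each $\mathcal N(x,1)$.

Next, $\Gamma_N=\prod_{j<N}j!\cdot\mathbb E_{\rm GUE}e^{\operatorname{tr}\Lambda(X)}$. Andréief's identity, the HCIZ formula and Jensen's inequality give
$$\det[\mathcal K(x_j,x_l)]\le\frac{\Delta(x)^2}{\prod_{j<N}j!}\,\mathbb E_{\rm GUE}\,e^{2\sum x_lX_{ll}-\operatorname{tr}\Lambda(X)} .$$
The two exponents are $C\sqrt N$-Lipschitz and have opposite means. Gaussian concentration bounds the product of the two expectations by $e^{CN}$. ∎

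We record a consequence. Let $\mathcal U_J$ be the span of the $\mathcal K(\cdot,x)$ over the zeros $x$ of $T_J$. Then $\mathcal U_J^\perp$ consists of the multiples of $T_J$ in $\mathcal H$. Let $E$ be $E_{J-1}$ or $E_{J+20}$, and let $u_q$ be the projection of $Eq$ on $\mathcal U_J$. Parts (a) and (b) give
$$\|Eq-u_q\|_\infty\le CJ^{-1/2}\|q\|_1\qquad(\deg q<J). \tag{5}$$
Hence $q\mapsto u_q$ is a bijection from these polynomials onto $\mathcal U_J$.

### A.2 Proof of Proposition 2

Use the orthonormal basis $e_{j,b}=\rho_j(y_1)e^{-\Lambda(y_1)}\mathrm{He}_b(y_2,\dots,y_d)/\sqrt{b!}$ of $L^2(f_0)$, where $\mathrm{He}_b$ is a product of Hermite polynomials. The coordinates of $v(G)$ are
$$v_{j,b}=\sqrt n\int\psi_j(x)\frac{s^b}{\sqrt{b!}}\,d(G-G_0),\qquad|v_{j,b}|\le\sqrt n\,\frac{C^{j+|b|+1}}{\sqrt{j!\,b!}} .$$
For large $C'$, these bounds sum to at most $n^{-2}$ over $j+|b|>C'm$. Let $\mathcal V$ be spanned by the other basis functions, and collect them in a vector $\mathbf e$ with mean $\bar{\mathbf e}$. The omitted terms have an envelope of $L^2$ norm at most $n^{-2}$, so they are negligible.

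Put $Z_i=\mathbf e(Y_i)-\bar{\mathbf e}+\varepsilon_i\bar{\mathbf e}$, with independent random signs $\varepsilon_i$. This vector is isotropic. The terms in $\bar{\mathbf e}$ are harmless, since $v\perp1$ gives $\langle v,\bar{\mathbf e}\rangle=O(n^{-2})$.

By Gaussian hypercontractivity, $\|\rho_j\|_{L^k(\phi)}\le C_k^j\|\rho_j\|_{L^1(\phi)}\le C_k^{j+1}$. Hence each fixed moment of $|\mathbf e|$ is at most $n^{o(1)}$. With probability tending to one, $\max_i|\mathbf e(Y_i)|\le n^{1/10}$ and the empirical Gram matrix is $I+O(n^{-1/4})$. A second-order expansion of the logarithm gives the formula for $\ell$.

The $O(m)$ coordinates with $|b|\le1$ contribute $O_P(\sqrt m)\sqrt{t(G)}$ to $\langle Z,v\rangle$. Testing against $\sum_{l\ge2}(y_l^2-1)$ shows that, for any positive measure $\Xi$,
$$\int|s|^2d\Xi\le C\|\Xi-G_0\|_* . \tag{6}$$
So $|v_{j,b}|\le\sqrt{t(G)}\,C^{j+|b|}/\sqrt{j!\,b!}$ for $|b|\ge2$, and these coordinates contribute $O_P(1)\sqrt{t(G)}$.

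Finally, $\ell\le-L^3/4$ on $\{t=L^3\}$. Concavity of $\ell$ along segments from $G_0$ extends this to $\{t\ge L^3\}$. ∎

### A.3 Proof of Proposition 3

After $k_0=\lceil n^{1/40}\rceil$ stick-breaking steps, the remaining mass exceeds $n^{-1/10}$ with probability at most $2^{-k_0}n^{\alpha/10}$. Otherwise $\mathcal R$ holds. This bounds $\Pi(\mathcal R^c)$.

Write $G=\Xi/|\Xi|$, where $\Xi$ is the gamma process with intensity $\alpha w^{-1}e^{-w}dw\,H(d\theta)$. Its total mass $|\Xi|$ is independent of $G$, and $\big||\Xi|-1\big|\le\|\Xi-G_0\|_*$. Thus
$$c\,\mathbb P\{\|\Xi-G_0\|_*\le c\epsilon\}\le\epsilon\,\Pi\{\|G-G_0\|_*\le\epsilon\}\le C\,\mathbb P\{\|\Xi-G_0\|_*\le C\epsilon\}.$$
This remains true after intersecting with any event concerning $G$. All radii below are $n^{-1/2+o(1)}$, so it suffices to work with $\Xi$. Define
$$D_k=(r/2)^{k(k-1)},\qquad V_k=\frac{\sqrt{\Gamma_{2k}}}{n^kD_k^2}\Big(\frac{k^k\Gamma_k}{n^kD_k}\Big)^{(d-1)/2}.$$
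By (1) and Proposition 1(c),
$$V_{K-3}\le n^{3(d-1)/4+o(1)}V_K. \tag{7}$$
Let $E=E_{2K-1}$ and $\mathcal U=\mathcal U_{2K}$.

**Lower bound, first coordinate.** Choose an orthonormal basis $(u_i)$ of $\mathcal U$ that is also orthogonal in $L^2(\gamma)$, with $L^2(\gamma)$ norms $\sigma_0\le\sigma_1\le\cdots$. By (5), Proposition 1(b) and the min–max principle, $\sigma_i\ge c(c\sqrt m)^in^{-1/2}$. By (5), $\|u\|_\infty\le Cm\|u\|_2$ on $\mathcal U$.

The box $|b_i|\le\min(n^{-1/2},\sigma_i/m^2)$ has volume at least $e^{-Cm}n^{-K}$. For $b$ in this box, $g=\sum b_iu_i/\sigma_i^2$ satisfies $\|g\|_\infty\le1/2$ and $\int u_ig\,d\gamma=b_i$.

Andréief's identity shows that $\mathcal K$ is strictly totally positive, so $\mathcal U$ is a Chebyshev space of dimension $2K$. For such a space, every positive measure with infinite support has the same integrals as a positive measure with $K$ interior atoms (Karlin and Studden, 1966, Chapter II). Applied to $(1+g)\gamma$, this gives $Q=\sum_{j\le K}w_j\delta_{x_j}$ on $[-r,r]$ with $\int u_i\,d(Q-\gamma)=b_i$.

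By (5), $\int q^2dQ\asymp\|q\|_2^2$ for $\deg q<K$. In particular $|Q|\le C$, and Lagrange polynomials give $w_j\ge c/m^2$. Proposition 1(a) gives
$$\|Q-\gamma\|_*\le|b|+C\lambda_{2K}\le C\sqrt{m\varpi/n}.$$

By the confluent form of Proposition 1(c), the Jacobian of $(w,x)\mapsto b$ is at most $e^{Cm}\Delta(x)^4\prod w_j/\sqrt{\Gamma_{2K}}$. The Hankel determinant $\Delta(x)^2\prod w_j$ is at most $C^KD_K$, by Hadamard's inequality in the basis of monic Chebyshev polynomials. By the area formula, the measures $Q$ so obtained have $\prod(dw_j\,dx_j/w_j)$-measure at least
$$e^{-Cm}\sqrt{\Gamma_{2K}}\big/(n^KD_K^2).$$

**Lower bound, other coordinates.** For each of the other $d-1$ coordinates, choose values $s_1,\dots,s_K$ with $\|\sum w_js_j\delta_{x_j}\|_*\le\sqrt{m/n}$. By Proposition 1(c) and $\prod w_j\le(C/K)^K$, this ellipsoid has volume at least
$$\frac{e^{-Cm}\sqrt{\Gamma_K}}{n^{K/2}|\Delta(x)|\prod w_j}\ge e^{-Cm}\Big(\frac{K^K\Gamma_K}{n^KD_K}\Big)^{1/2}.$$
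Let $q$ be the polynomial of degree less than $K$ with $q(x_j)=s_j$. Testing against $E_{K-1}q$ gives
$$c\|q\|_2^2\le\sum w_js_j^2\le C\|q\|_2\,\lambda_{K-1}^{-1}\sqrt{m/n}.$$
By (1), $\sum w_js_j^2\le n^{-1/2}$ and $\max|s_j|\to0$. A Taylor expansion in $s$ shows that the resulting $K$ atoms in $\mathbb R^d$ form a measure within $C\sqrt{m\varpi/n}$ of $G_0$.

Require the rest of $\Xi$ to have mass at most $n^{-1/2}$. This has probability at least $cn^{-\alpha/2}$, and it identifies the $K$ atoms uniquely. The Mecke formula for Poisson processes gives
$$\mathbb P\{\|\Xi-G_0\|_*\le C\sqrt{m\varpi/n}\}\ge e^{-Cm}n^{-\alpha/2}V_K. \tag{8}$$
Since $V_K\ge n^{-Cm}$, this proves $\pi_n\ge e^{-L^2}$.

**Upper bound.** Let $k=K-3$ and $\epsilon=C\sqrt{t/n}$. Suppose that $\|\Xi-G_0\|_*\le\epsilon$, that $\mathcal R$ holds, and that there are $N$ heavy atoms. Let $\mu$ be the first marginal of the heavy part of $\Xi$. Proposition 1(b) gives
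$$\int Eq\,d(\mu-\gamma)=o(\|q\|_1)\qquad(\deg q\le2k).$$
Taking $q=(r^2-x^2)P^2$ shows that at least $k$ atoms of $\mu$ lie in $(-r,r)$. Taking $q=P^2$ shows that the Hankel determinant of $\mu$ of order $k$ is at least $c^kD_k$.

By the Cauchy–Binet formula, some set $I$ of $k$ heavy atoms satisfies
$$\Delta(x_I)^2\prod_Iw_j\ge2^{-N}c^kD_k. \tag{9}$$
At most $N-k$ of them lie outside $[-r,r]$. Hadamard's inequality for $\det[T_i(x_j)]$ then gives $|\Delta(x_I)|\le e^{Cm(N-k+1)}\sqrt{k^kD_k}$. Hence
$$|\Delta(x_I)|\prod_Iw_j\ge e^{-Cm(N-k+1)}\sqrt{D_k/k^k}. \tag{10}$$

Apply the Mecke formula to $I$ and the other $N-k$ heavy atoms. There are four factors.

* *The remaining gamma process* must satisfy (6). By its Laplace transform, this has probability at most $C\exp\{-\alpha\int\log(1+|s|^2/\epsilon)\,dH\}\le C\epsilon^\alpha$.
* *Each heavy atom outside $I$* has $|s|^2\le C\epsilon n^{1/10}$ by (6). Its total intensity is at most $n^{-(d-1)/5+o(1)}$.
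* *The noise coordinates of $I$.* For each coordinate $s^{(l)}$, the vector $(\int x^is^{(l)}d\Xi)_{i<k}$ lies in an ellipsoid of volume at most $(C\epsilon/\sqrt k)^k\sqrt{\Gamma_k}$. It is an affine function of $s_I^{(l)}$, whose determinant is bounded below by (10).
* *The weights and first coordinates of $I$.* The vector $(\int x^id\Xi)_{i<2k}$ lies in an ellipsoid of volume at most $(C\epsilon/\sqrt k)^{2k}\sqrt{\Gamma_{2k}}$. It is an injective function of the ordered pairs $(w_j,x_j)_{j\in I}$, with Jacobian $\Delta(x_I)^4\prod_Iw_j$. The intensity contributes another $1/\prod_Iw_j$, so we divide the volume by the square of (9).

Multiplying, the probability is at most
$$n^{-\alpha/2+o(1)}(t/m)^{Cm}\,V_k\;n^{-(N-k)\{(d-1)/5-o(1)\}}.$$
Sum over $N\ge k$ for the first claim, and over $N\ge k+4$ for the second. Both follow from (7) and (8), because $4/5-3/4=1/20$. ∎

### A.4 Proof of Proposition 4

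Fix $\eta\in(0,1]$. Let $z=\xi+\mathrm i\eta/m$, let $\mathcal P$ be the Poisson kernel at height $\eta/m$, and put $\mathcal C_\mu(z)=\int d\mu(x)/(x-z)$. Extend $g$ so that it vanishes outside $[-A-1,A+1]$. Since $|g-\mathcal P*g|\le C\sqrt\eta/m$,
$$m\Big|\int g\,d(\mu-\mu')\Big|\le C\sqrt\eta+\mathcal I(\mu,\mu'),\qquad\mathcal I(\mu,\mu')=\int_{|\xi|\le A+1}|\mathcal C_{\mu-\mu'}(z)|\,d\xi. \tag{11}$$
Applying (2) to squared Fejér-type polynomials shows that intervals of length $1/m$ have $\mu$-mass at most $C/m$. Thus $\mathcal P*\mu\le C/\eta$.

Suppose that $\mu$ has $k$ atoms. Let $R_z=\sum_{j<k}r_j(z)P_j$ interpolate $1/(x-z)$ on them. Let $(P_j^\vee)$ be the basis of $L^2(\mu)$ dual to $(P_j)_{j<k}$. Then $r_j=\mathcal C_{P_j^\vee\mu}$, whose imaginary part is $\pi\mathcal P*(P_j^\vee\mu)$. The Cauchy–Schwarz inequality and the isometry of the Hilbert transform give
$$\int|r_j|^2d\xi\le C\eta^{-1}\|P_j^\vee\|_{L^2(\mu)}^2. \tag{12}$$
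Define $R'_z$ in the same way from $\mu'$. The polynomial $R_z+R_z'-(x-z)R_zR_z'$ equals $1/(x-z)$ on both supports. Therefore
$$\mathcal C_{\mu-\mu'}(z)=\int\{R_z+R_z'-(x-z)R_zR_z'\}\,d(\mu-\mu'). \tag{13}$$

Let $P^*$ be $P_{K-1}$ minus its $L^2(\mu)$ projection on lower degrees, and put $\beta=\|P^*\|_{L^2(\mu)}$. Define $\beta'$ likewise. By (2), $\|P^*\|_2\le C$. It follows that $|\beta^2-\beta'^2|\le C\delta$. It also follows that $\|P_j^\vee\|\le C/\min(1,\beta)$ when $k=K$, while $\|P_j^\vee\|\le C$ when $k=K-1$.

If $\beta,\beta'\ge\delta^{1/3}$, then (12) and (13) give $\mathcal I(\mu,\mu')\le C\delta^{1/3}/\eta$.

Otherwise $\beta,\beta'\le C\delta^{1/3}$. Let $\mu_-,\mu'_-$ be the $(K-1)$-point Gauss rules of $\mu,\mu'$. They preserve moments up to order $2K-3$, so (12) and (13) give $\mathcal I(\mu_-,\mu'_-)\le C\delta/\eta$. If $\mu\ne\mu_-$, apply (13) to this pair. Only the term of degree $2K-2$ survives, and $\int(P^*)^2d(\mu-\mu_-)=\beta^2$. Since $\|P_{K-1}^\vee\|=1/\beta$, we get $\mathcal I(\mu,\mu_-)\le C\beta/\eta$. The same holds for $\mu'$.

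In both cases $\mathcal I(\mu,\mu')\le C\delta^{1/3}/\eta$. Take $\eta=\delta^{2/9}$ in (11). ∎

### A.5 Bounds common to all dimensions

Propositions 2 and 3 show that, with probability tending to one,
$$\int e^\ell d\Pi\ge n^{-o(1)}\pi_n,\qquad\sup\ell\le m\varpi,\qquad\Pi_n\{t(G)>L^3\}\le e^{-L^3/5}. \tag{14}$$

Suppose $t(G)\le L^3$. For $\deg q\le K$, formula (3) gives $\|q\|\le C^K\sqrt{K!}\,\|q\|_1$. Hence
$$\Big|\int q(x)\,d(G-G_0)\Big|\le n^{-1/5}\|q\|_1. \tag{15}$$
The Markov–Stieltjes polynomials of degree at most $K$ bracket the indicator of a half-line on $[-A,A]$, with $L^1$ gap $C/K$. So the distribution function of the first marginal of $G$ is within $C/m$ of that of $\gamma$. Taking $q=T_{\lfloor K/2\rfloor}^2$ gives $G\{|x|>r+1/m\}\le Ce^{-c\sqrt m}$. The two quantile functions thus differ by at most $C/m$, outside a set of measure $Ce^{-c\sqrt m}$. Together with (6),
$$W_p(G,G_0)\le C_p/m\qquad\text{for every }p<\infty. \tag{16}$$

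Finally, let $\bar G$ be any data-dependent measure, and put $\eta^a=\int\mathcal D(G,\bar G)^ad\Pi_n$. Then
$$\mathcal D(\widehat G,\bar G)+\epsilon^\star=O_P(\eta). \tag{17}$$
For the Bayes rule this follows from Minkowski's and Markov's inequalities. For the best draw, put $\hat\eta^a=M^{-1}\sum_j\mathcal D(G_j,\bar G)^a$, which has conditional mean $\eta^a$. Some draw lies within $\hat\eta$ of $\bar G$, and comparison with it gives $\mathcal D(\widehat G,\bar G)\le3\hat\eta$.

### A.6 Proofs of Theorems 2 and 3

**The number of atoms.** For a large constant $C_1$, let
$$\mathcal G=\{t(G)\le C_1L\}\cap\mathcal R\cap\{N(G)\le K\}.$$
On a shell $t/2\le t(G)\le t$ with $C_1L\le t\le L^3$, we have $\ell\le-t/5$ and $(t/m)^{Cm}=e^{o(t)}$. For $t=C_1L$, we have $(t/m)^{Cm}=n^{o(1)}$. Proposition 3 and (14) therefore give $\Pi_n(\mathcal G^c)\le n^{-1/25}$ with probability tending to one.

Let $E=E_{2K-1}$ and $S=S_{2K-1}$. On $\mathcal G$, Proposition 1(b) gives
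$$\Big|\int Eq\,d(G-G_0)\Big|\le C\sqrt{L/S}\,(C/\sqrt m)^i\|q\|_1\qquad(\deg q\le2K-1-i). \tag{18}$$
Let $\mu_G$ be $E$ times the first marginal of the heavy part of $G$. The light atoms change these integrals by at most $n^{-1/20+o(1)}\|q\|_1$. So (18) with $i=2$ shows that $\mu_G$ satisfies (2). In particular $N(G)\ge K-1$, which proves the first part of Theorem 3.

**The moments concentrate.** We use an argument from the theory of random fields (Aizenman and Wehr, 1990). For $z\in\mathcal V$, let $\Pi^z$ be proportional to $e^{\langle z,v\rangle-t/2}\,d\Pi$ on $\mathcal G$. By Proposition 2, $\Pi_n$ and $\Pi^Z$ differ by $o_P(1)$ in total variation.

Let $b\in\mathcal V$, and let $\zeta$ be standard Gaussian in $\mathcal V$. The variance of $\langle b,v\rangle$ under $\Pi^z$ is the derivative of its mean in the direction $b$. Gaussian integration by parts gives
$$\mathbb E\operatorname{Var}_{\Pi^\zeta}\langle b,v\rangle=\mathbb E\Big[\langle b,\zeta\rangle\int\langle b,v\rangle\,d\Pi^\zeta\Big]\le\|b\|\sup_{\mathcal G}|\langle b,v\rangle| .$$
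The third derivatives of this variance in $z$ are cumulants of order five, bounded by $C\|b\|^2L^{5/2}$. By Lindeberg's replacement argument, substituting $Z$ for $\zeta$ costs at most $\|b\|^2n^{-1/2+o(1)}$.

Up to $O(n^{-2})$, each integral $\int Ex^iP_jP_l\,d(G-G_0)$, with $i\le1$ and $j,l<K$, equals $\langle b,v\rangle$ for some $b$ with
$$\|b\|\le CS^{-1/2}(C/\sqrt m)^{2K-2-j-l}.$$
By (18) for $q=P_j^2$ and the Cauchy–Schwarz inequality, the integral is bounded on $\mathcal G$ by $CB$, where $B=1+\sqrt{L/(mS)}$. By (1), $B/\sqrt S\le C(\log L)^{-1/4}$. Summing standard deviations over $i,j,l$, we find that two independent posterior draws satisfy
$$\delta(\mu_G,\mu_{G'})\to0\quad\text{in probability}.$$

**The measures concentrate.** By Jackson's theorem, a 1-Lipschitz function on $[-A,A]$ equals $q+g$, with $\deg q\le K$, $|g|\le C/m$ and $\operatorname{Lip}(g)\le C$. Apply (15) to $q$ and Proposition 4 to $g/E$. The first marginals of $G$ and $G'$ are then at $W_1$ distance $o_P(1/m)$.

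On the line, $W_p^p\le W_1^{1/2}W_{2p-1}^{p-1/2}$. So (16) and (6) give $mW_p(G,G')\to0$ in probability. This quantity is bounded on $\mathcal G\times\mathcal G$, and $\Pi_n(\mathcal G^c)\le n^{-1/25}$. Hence its posterior moments tend to zero as well. Now (17), with $\bar G$ a posterior draw, gives $m\epsilon^\star\to0$.

**The error does not shrink.** Let $G\in\mathcal G$, and project on a unit vector whose first coordinate is at least $1/2$ in modulus. The projection of $G_0$ has a bounded density. So half of its mass lies at distance at least $c/K$ from the projected heavy atoms. Therefore $\mathcal D(G,G_0)\ge SW_1(G,G_0)\ge c/m$.

The credible ball meets $\mathcal G$ with probability tending to one, so $\mathcal D(\widehat G,G_0)\ge c/m-\epsilon^\star$. These arguments apply equally to first marginals. This proves Theorem 2.

**Gaussian quadrature.** While $K$ stays constant, $S/n$ is constant and $\log S$ runs from $o(\log m)$ to $(2+o(1))\log m$. Hence $\{n:S\ge L\log L\}$ has logarithmic density $1/2$. Along this set, (18) gives $\delta(\mu_G,E\gamma)\to0$ uniformly on $\mathcal G$.

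Write $E=1+\sum_{k\ge1}e_kx^k$. By Proposition 1, $\sum|e_k|(2r)^k\to0$. The integral $\int x^{i+k}P_jP_l\,d(Q_K-\gamma)$ vanishes for $k<2K-i-j-l$, and is at most $Cr^k$ in modulus. Therefore $\delta(EQ_K,E\gamma)\to0$.

The measure $EQ_K$ satisfies (2), and $Q_K\otimes\delta_0$ satisfies (15) and (16). So the concentration argument above applies with $G'=Q_K\otimes\delta_0$, and (17) completes the proof of Theorem 3. ∎

### A.7 Proof of Theorem 1

The two upper bounds follow from (14), (16) and (17) with $\bar G=G_0$. Since $\mathcal D\ge W_1$, it remains to show that, for every sequence $\eta_n\to0$,
$$\sup_{G'}\Pi_n\{W_1(G,G')<\eta_n/m,\ t(G)<2L^3\}\to0\quad\text{in probability}. \tag{19}$$

Let $J=2K-5$ and $E=E_{J+20}$. By (1), $S_{J-1}\ge m^5$, $S_J\le m^7$ and $S_{J+20}\le m^{-13}$. Passing to subsequences, we may fix $i^*\in\{5,6,7\}$ such that
$$S_{J+i^*-1}\to\infty,\qquad S_{J+i^*}=O(1).$$
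We will show that the moment of order $J+i^*$ stays diffuse under the posterior, and that $W_1$ detects this moment.

**Step 1: canonical moments.** We recall some facts from Dette and Studden (1997). For a probability measure on $[-A,A]$, the canonical moment $p_j\in[0,1]$ is the relative position of the $j$th moment within the range allowed by the earlier ones.

* That range has length $(2A)^j\prod_{i<j}p_i(1-p_i)$.
* The distance from the $j$th moment to either end of the range is the minimum of $\int wP^2$ over monic $P$ with $\deg(wP^2)=j$. Here $w$ is the appropriate one of $1$, $A\pm x$, $A^2-x^2$. This minimum is a ratio of two Hankel determinants.
* Each recurrence coefficient of the monic orthogonal polynomials is a fixed polynomial in three consecutive $p_j$.

Take $N$ atoms with density proportional to $|\Delta(x)|^{2\alpha/N}$ on $[-A,A]^N$, and independent symmetric Dirichlet$(\alpha/N)$ weights. Then $p_1,\dots,p_{2N-1}$ are independent beta variables (Killip and Nenciu, 2004; Gamboa and Rouault, 2010). As $N\to\infty$, the parameters of $p_j$ tend to $(\alpha+1,\alpha+1)$ for odd $j$, and to $(\alpha,\alpha+2)$ for even $j$.

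Reweight this law by $e^{-\sum V(x_i)}$, where
$$V(x)=-\log h(x)+2\alpha\int\log|x-x'|\,dH(x').$$
By García-Zelada (2019), the empirical measure of the atoms obeys a large deviation principle with rate
$$\mathrm{KL}(\nu\|H)-\alpha\iint\log|x-x'|\,d(\nu-H)\,d(\nu-H).$$
This vanishes only at $\nu=H$. Given the atoms, the random measure is a DP with their empirical measure as base. So it converges in law to $\mathrm{DP}(\alpha H)$. Nakano et al. (2026) obtain this limit for the classical ensembles.

Changing one $p_j$ by $\eta$ perturbs the Jacobi matrix by a matrix of bounded rank and norm at most $C\sqrt\eta$. The change in the eigenvalue counting function is therefore bounded, with integral at most $C\sqrt\eta$. Since $V'\in L^2$,
$$\textstyle\sum_iV(x_i)\ \text{ changes by at most }\ C\eta^{1/4}. \tag{20}$$

Let $\widetilde G=EG/\int E\,dG$. Its law has density proportional to $(\int E^{-1}d\widetilde G)^{-\alpha}$ relative to $\Pi$ (Tsilevich et al., 2001), and this is bounded above and below. So in (19) we may assume that $\widetilde G\sim\Pi$. For fixed data, the likelihood is bounded and continuous, and the sets in (19) are open. By the portmanteau theorem, we may replace the law of $\widetilde G$ by the reweighted $N$-atom law, provided our bounds hold for all sufficiently large $N$.

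We also free the total mass. Given $Z$, draw an independent $\zeta\sim\mathcal N(\langle Z,1\rangle,1)$. Set
$$\Xi=(1+\zeta/\sqrt n)G,\qquad\mu=E\Xi=\tau\widetilde G,\qquad v=\sqrt n(f_\Xi/f_0-1).$$
Since $v(G)\perp1$, Proposition 2 describes the joint posterior on $\|v\|\le L^4$. Up to bounded factors, its density is proportional to $e^{\langle Z,v\rangle-\|v\|^2/2}$, relative to $d\tau$ times the prior of $\widetilde G$. We may restrict the event in (19) to $\|v\|\le L^2$. From now on we identify $L^2(f_0)$ with $\mathcal H$.

**Step 2: low and high moments.** Define
$$a_j=\int U_j\,d(\mu-E\gamma)\quad(j<J),\qquad F_i=\int x^iT_J\,d(\mu-E\gamma)\quad(i\ge0),$$
and use the norm $|\mathbf a|=\sum_{j<J}2^{J-j}|a_j|$. If $\|v\|\le L^2$, then $|\mathbf a|=o(1)$ by Proposition 1(b). We take $(\mathbf a,p_J,p_{J+1},\dots)$ as coordinates, and allow complex $\mathbf a$ in a small fixed ball $|\mathbf a|<c_1$.

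For each weight $w$ above, consider the Gram matrix of $w\mu$ in the orthonormal polynomials of $wE\gamma$. If an entry involves moments up to order $j<J$, it differs from the identity by $O(2^{j-J}|\mathbf a|)$. This holds because the polynomial being integrated has bounded $L^1$ norm.

Consequently, for $j<J$, the numbers $p_j$, $1-p_j$ and the $j$th range equal their values at $\mathbf a=0$ times $1+O(2^{j-J}|\mathbf a|)$. The same holds for $\tau$, with $j=0$. The Jacobian of $(\tau,p_1,\dots,p_{J-1})\mapsto\mathbf a$ is a constant times $\tau^{J-1}$ times the product of the ranges. Together with (20), this shows that the prior density changes by a bounded factor as real $\mathbf a$ moves in the ball.

We also claim that
$$|F_i|\le C^{i+1}\qquad\text{for complex }|\mathbf a|<c_1\text{ and }|p_j|\le2\ \ (j\ge J). \tag{21}$$
Write $J=2k+1$. Let $\pi_l$ be $(2/r)^l$ times the $l$th monic orthogonal polynomial of $\mu$. Multiplication by $x$ is tridiagonal in this basis, with bounded entries. The Gram estimate shows that $|\int\pi_l^2d\mu|\le C$ for $l\le k$. It also shows that a polynomial $P$ of degree at most $k$ has coefficients of $\ell^2$ norm at most $C\|P\|_2$ in this basis. So $|\int x^iPq\,d\mu|\le C^{i+1}\|P\|_2\|q\|_2$ for $\deg P,\deg q\le k$. Now (21) follows from
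$$T_J=2T_k(2T_1T_k-T_{k-1})-T_1. \tag{22}$$

**Step 3: fixing the well-estimated directions.** Let $u_j$ be the projection of $EU_j$ on $\mathcal U_J$, and put $\xi_j=\int u_j\,d(\Xi-\gamma)$. By (5), $\boldsymbol\xi$ determines the projection of $v$ on $\mathcal U_J$.

By Proposition 1, $EU_j-u_j=ET_J\chi_j$, where $|\chi_j|\le(C/\sqrt m)^{J-j}$ on a large fixed disc. Expanding $\chi_j$ in a power series and using (21), we get $|\xi_j-a_j|\le(C/\sqrt m)^{J-j}$ on the complex ball. By Cauchy's estimates, $\mathbf a\mapsto\boldsymbol\xi-\mathbf a$ is a contraction on $|\mathbf a|\le c_1/2$, and its derivative has nuclear norm $O(m^{-1/2})$. So $\mathbf a\mapsto\boldsymbol\xi$ is injective there, has Jacobian $1+o(1)$, and covers $|\boldsymbol\xi|\le c_1/4$.

We may therefore use $\boldsymbol\xi$ in place of $\mathbf a$. Condition on a value of $\boldsymbol\xi$ compatible with $\|v\|\le L^2$, and on $(p_j)_{j\ge J+20}$. What remains is $\mathbf p=(p_J,\dots,p_{J+19})\in(0,1)^{20}$. By Step 2 and (20), its prior is a product of beta laws, up to bounded factors.

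**Step 4: one moment stays diffuse.** For $i<20$, let $g_i=\lambda_{J+i}Ex^iT_J\in\mathcal U_J^\perp$. Proposition 1(b) gives $\|g_i\|\le C$. Apply Proposition 1(a) successively for $i=0,\dots,20$, removing one Taylor coefficient at a time. This writes each $u\in\mathcal U_J^\perp$ as
$$u=\sum_{i<20}\langle u,g_i^*\rangle g_i+x^{20}T_J\chi,$$
where $\|g_i^*\|\le C$, and $|\chi|\le C\lambda_{J+20}\|u\|$ on a large disc. By (21), the projection of $v$ on $\mathcal U_J^\perp$ is
$$\sum_{i<20}\sqrt{S_{J+i}}\,F_i\,g_i^*+O(m^{-6}).$$
In particular $\|v\|\le L^4$ for every $\mathbf p$. Biorthogonality gives $\|\sum b_ig_i^*\|\asymp|b|$. Also $\langle Z,g_i^*\rangle=O_P(1)$ and $\|Z\|=O_P(\sqrt m)$.

Work on an event of probability arbitrarily close to one where the $\langle Z,g_i^*\rangle$ are bounded. There, the unnormalized conditional density of $\mathbf p$, relative to the beta laws, lies between $ce^{-CR}$ and $Ce^{-cR}$, where
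$$R=\sum_{i<i^*}S_{J+i}F_i^2 .$$

Since $|\mathbf a|=o(1)$, (21) and Cauchy's estimates show that $F_i(\mathbf p)=F_i^0(\mathbf p)+o(1)$ in $C^1$. Here $F_i^0$ is computed at $\mathbf a=0$. The polynomial $F_i^0$ depends only on $p_J,\dots,p_{J+i}$. It is affine in $p_{J+i}$, with slope of order $\prod_{l<i}p_{J+l}(1-p_{J+l})$. It vanishes at the canonical moments $\mathbf p^0$ of the normalized $E\gamma$. These lie in $[c,1-c]$, because both minima in Step 1 have order $(r/2)^j$ for this measure.

Fix a small $c_2$. On $\{|F_l|\le c_2\text{ for }l<i\}$, the first $i$ coordinates of $\mathbf p$ are close to those of $\mathbf p^0$. In that neighborhood, with later coordinates held fixed, both $(F_0,\dots,F_{i-1})$ and $(F_0,\dots,F_i)$ are bi-Lipschitz functions of the corresponding coordinates. The image of the first map contains a fixed neighborhood of zero. Put $\Omega=\prod_{i<i^*}S_{J+i}^{-1/2}$. Changing variables gives three bounds.

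* The normalizing constant is at least $c\,\Omega$.
* The region where $i<i^*$ is the first index with $|F_i|>c_2$ has mass at most $Ce^{-cS_{J+i}}\prod_{l<i}S_{J+l}^{-1/2}=o(\Omega)$.
* In the remaining region, the event that $F_{i^*}$ lies in a given interval of length $\eta$ has mass at most $C(\varepsilon^{\alpha/2}+\eta/\varepsilon)\,\Omega$, for any $\varepsilon\in(0,1)$. Here we split according to whether $p_{J+i^*}<\varepsilon$.

Hence $F_{i^*}$ falls in any interval of length $o(1)$ with conditional probability $o(1)$, uniformly in the conditioning.

**Step 5: $W_1$ detects this moment.** Suppose that $\Xi$ and $\Xi'$ both satisfy $\|v\|\le L^2$, and that $W_1(G,G')=o(1/m)$. By (22) and the Gram estimate, $\sigma=T_J\cdot(\mu-\mu')$ has bounded total variation. Its Cauchy transform is
$$\mathcal C_\sigma(z)=T_J(z)\,\mathcal C_{\mu-\mu'}(z)+\int\frac{T_J(x)-T_J(z)}{x-z}\,d(\mu-\mu').$$
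On the segment $I=[-r/2,r/2]+\mathrm i/m$, we have $|T_j(z)|\le C$ for $j\le J$. The divided difference is a combination of the $T_{J-1-j}(z)U_j(x)$ with bounded coefficients, so the last term is $O(|\mathbf a-\mathbf a'|)=o(1)$. Integration by parts gives $\int_I|\mathcal C_{\mu-\mu'}|\le CmW_1(G,G')+o(1)$. Thus $\int_I|\mathcal C_\sigma|\to0$.

The weak type $(1,1)$ inequality for the Cauchy transform bounds $\int\log^+|\mathcal C_\sigma|$ over the whole line $\operatorname{Im}z=1/m$. Above that line, $\log|\mathcal C_\sigma|$ is at most its Poisson integral. Jensen's inequality on $I$ then gives $\mathcal C_\sigma(z)\to0$ for every $z$ in the upper half-plane. So $\sigma\to0$ weakly, and
$$F_{i^*}(\Xi)-F_{i^*}(\Xi')=\int x^{i^*}d\sigma\to0 .$$

Each event in (19), restricted to $\|v\|\le L^2$, therefore confines $F_{i^*}$ to an interval of length $o(1)$. Step 4 completes the proof. ∎

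### A.8 Proof of Corollary 1

By (14), all $M$ draws satisfy $t(G)\le L^3$ with probability tending to one. This gives the first claim.

The quantile function of the Bayes rule is the posterior mean of the quantile function of $G$. Hence
$$\iint x^2\,dG\,d\Pi_n-\int x^2d\widehat G=\int W_2^2(G,\widehat G)\,d\Pi_n\ge(1-\kappa)\,\epsilon^{\star2}.$$
By (14) and (15), the first term is $\int x^2d\gamma+O_P(n^{-1/5})$. The second moments of $f_{\widehat G}$ and $f_0$ differ by at most $Cd_H$. Theorem 1 now gives $1/d_H=O_P(m^2)$. ∎

## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ben Arous, G. and Guionnet, A. (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields* 108.

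Dette, H. and Studden, W. J. (1997). *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis.* Wiley.

Gamboa, F. and Rouault, A. (2010). Canonical moments and random spectral measures. *J. Theoret. Probab.* 23.

García-Zelada, D. (2019). A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience.

Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. *Int. Math. Res. Not.* 2004(50).

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39.

Louis, T. A. (1984). Estimating a population of parameter values using Bayes and empirical Bayes methods. *J. Amer. Statist. Assoc.* 79.

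Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. arXiv:1301.2708.

Nakano, F., Trinh, H. D. and Trinh, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

Nguyen, K. and Mueller, P. (2024). Summarizing Bayesian nonparametric mixture posterior – sliced optimal transport metrics for Gaussian mixtures. arXiv:2411.14674.

Nguyen, T., Le, D., Bariletto, N. and Ho, N. (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.

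Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* 185.

Wade, S. and Ghahramani, Z. (2018). Bayesian cluster analysis: point estimation and credible balls. *Bayesian Anal.* 13.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
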